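# Two-band random matrices with smooth potentials: breakdown of the period-two law and sharp bounds on the odd/even effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unitary invariant ensembles with an even polynomial potential and spectrum $a\le|x|\le b$, Kanzieper and Freilikher found a smoothed density–density correlator that depends only on $a$, $b$ and the parity of the matrix size $N$. This law is known to hold for real-analytic potentials. We show that it extends to no larger Gevrey class. For every $\epsilon>0$ we construct an even potential in all Gevrey classes of order $s>1$, with these two bands, square-root edges and no competing wells, such that $\operatorname{Var}\operatorname{Tr}H^2<\epsilon$ on a set of sizes $N$ of upper density at least $1-\epsilon$. Its Dyson density vanishes on a nowhere dense set of positive measure. We also find the smallest closed region containing all limits of two neighbouring recurrence coefficients for even two-band potentials without competing wells. In this class, the coefficient of even index is asymptotically bounded by its neighbours for every potential if and only if $b/a\le1+\sqrt2$.

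## I. INTRODUCTION

Consider $N\times N$ Hermitian matrices with distribution
$$P[H]\propto\exp\{-2N\operatorname{Tr}V(H)\}.\tag{1}$$
Fix $0<a<b$ and put $S=\{a\le|x|\le b\}$. We call $V$ a *two-band potential* if it is even and continuous, $V(x)/\log|x|\to\infty$ at infinity, and there is an even probability measure $\mu$ with support exactly $S$ such that
$$V(x)-\int\log|x-t|\,d\mu(t)$$
vanishes on $S$ and is positive elsewhere. Then $\mu$ is the limiting eigenvalue distribution, and its density is the Dyson density. Positivity off $S$ excludes competing wells.

For polynomial potentials, Kanzieper and Freilikher [1] used the period-two behaviour of the recurrence coefficients,
$$c_{N+k}(N)=\frac{b-(-1)^{N+k}a}{2}+o(1)\qquad(k\text{ fixed}),\tag{2}$$
to derive the smoothed connected correlator on $S\times S$,
$$-\frac{\operatorname{sgn}(xx')}{2\pi^2\sqrt{R(x)R(x')}}\left[\frac{(xx'-a^2)(b^2-xx')}{(x-x')^2}+(-1)^Nab\right].$$
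Here $R(x)=(b^2-x^2)(x^2-a^2)$. The case of even $N$ had been obtained by Deo [2]. The simplest consequences are
$$\operatorname{Var}\operatorname{Tr}H=\frac{(b-(-1)^Na)^2}{4}+o(1),\qquad \operatorname{Var}\operatorname{Tr}H^2\to\frac{(b^2-a^2)^2}{8}.\tag{3}$$

These predictions have since been made rigorous. Bleher and Its [3] treated the quartic potential. Deift *et al.* [4] treated all real-analytic potentials, including critical ones, where zeros of the density change the error term but not the leading order. The dependence on $N$ was explained in Ref. [5], and the full fluctuation laws were found in Refs. [6–8]. The results for non-analytic potentials in Refs. [9–12] require the density to be positive inside its support or to have finitely many zeros. The closest negative result known to us is due to Breuer and Duits [13, Sec. 6.1]. They construct $N$-independent measures on an interval whose ensembles have different limit laws along subsequences. Those ensembles are not of the form (1).

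We ask how far Eqs. (2) and (3) extend when, as in the analytic case, nothing is assumed about the zeros of the density. There are three results.

* Every two-band potential obeys an elementary inequality that distinguishes odd from even indices (Theorem 1).
* There are two-band potentials in all Gevrey classes of order $s>1$ for which $\operatorname{Var}\operatorname{Tr}H^2$ is arbitrarily small on a set of $N$ of upper density arbitrarily close to one. They also show that the inequality is optimal (Theorem 2).
* Any symmetric Cantor set of positive measure inside the bands, however small, is the zero set of a smooth Dyson density for which Eq. (2) fails (Theorem 3).

The main mechanism is overcharging. A very narrow well holds the integer number of eigenvalues nearest to its share of the Dyson density, as in the birth of a cut [14]. If many identical wells all round upwards, their excess charge expels eigenvalues from most of the bands. We arrange for this to happen for most $N$ in a sequence of long ranges, while the wells become dense in $S$.

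## II. GENERAL RELATIONS

### A. Orthogonal polynomials

Write $\|P\|^2=\int P^2e^{-2NV}dx$, and let $h_n(N)$ be its minimum over monic polynomials of degree $n$. The minimizer $P_n$ has the parity of $n$. The orthonormal functions $\varphi_n=h_n^{-1/2}P_ne^{-NV}$ satisfy
$$x\varphi_n=c_{n+1}\varphi_{n+1}+c_n\varphi_{n-1},\qquad c_n(N)^2=h_n(N)/h_{n-1}(N).$$
With $K_N(x,x')=\sum_{n<N}\varphi_n(x)\varphi_n(x')$, one has
$$\operatorname{Var}\operatorname{Tr}F(H)=\tfrac12\iint(F(x)-F(x'))^2K_N(x,x')^2\,dx\,dx'.$$
The Christoffel–Darboux formula therefore gives $\operatorname{Var}\operatorname{Tr}H=c_N^2$ and
$$\operatorname{Var}\operatorname{Tr}F(H)\le c_N^2\operatorname{Lip}(F)^2,\qquad
\operatorname{Var}\operatorname{Tr}H^2=\frac{h_N}{h_{N-2}}+\frac{h_{N+1}}{h_{N-1}}.\tag{4}$$

In the proofs we rescale so that $b=1$. Unless indicated otherwise, constants $C$ depend only on $a$. Put $y=x^2$ and $\Delta=[a^2,1]$. For a signed measure $\tau$ let $u_\tau(y)=\int\log|y-s|\,d\tau(s)$. If $\nu$ is the image of $\mu$ under $x\mapsto x^2$, then
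$$2V(x)=u_\nu(y)+W(y),\tag{5}$$
where $W\ge0$ vanishes exactly on $\Delta$. By the continuity principle for logarithmic potentials, $u_\nu$ is continuous on $\mathbb C$.

The next estimate is Szegő's classical Hardy space argument. It applies to Eq. (5) for any probability measure $\nu$ on $\Delta$ with continuous potential, even if its support is smaller than $\Delta$. For $P(x)=x^ep(x^2)$ with $e\in\{0,1\}$, define
$$f(y)=p(y)\exp\Big\{-\frac N2\int\log(y-s)\,d\nu(s)\Big\}.\tag{6}$$
This function is locally analytic off $\operatorname{supp}\nu$ and has single-valued modulus. Moreover $P^2e^{-2NV}=y^e|f|^2e^{-NW}$.

Parametrize the exterior of $\Delta$ by
$$y=\frac{1+a^2}{2}+\gamma(\zeta+\zeta^{-1}),\qquad \gamma=\frac{1-a^2}{4},\qquad|\zeta|<1.$$
Then $\Phi(\zeta)=\zeta^{\deg p-N/2}f(y)$ is bounded and analytic in the disc. Since $|dy|=\gamma|1-\zeta^2||d\zeta|$ on the circle,
$$\big\|\Phi\sqrt{1-\zeta^2}\big\|_{H^2}\le C\|P\|,\qquad\text{hence}\qquad
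|f(y)|^2\le\frac{C\|P\|^2\,|\zeta|^{N-2\deg p}}{|1-\zeta^2|\,(1-|\zeta|)}.\tag{7}$$
For monic $P$ we have $|\Phi(0)|=\gamma^{\deg p-N/2}$. Thus $h_{N+k}(N)$ is bounded away from zero for each fixed $k$.

### B. Bounds valid for every two-band potential

**Theorem 1.** *Let $V$ be a two-band potential and fix $k$. Of the two coefficients $c_{N+k}(N)$ and $c_{N+k+1}(N)$, let $\xi_N$ have odd index and $\eta_N$ even index. The sequence $(\xi_N,\eta_N)$ is bounded, and its limit points lie in*
$$\Omega=\Big\{\xi>0,\ \eta\ge0:\ \ \xi^2+\eta^2+\frac{a^2b^2}{\xi^2}\le a^2+b^2\Big\}.$$

*Proof.* First take an even weight supported on $S$. The function $\varphi_{2m+1}/x$ equals $\varphi_{2m}/c_{2m+1}$ plus a combination of lower functions. Hence $\int\varphi_{2m}\varphi_{2m+1}\,dx/x=1/c_{2m+1}$. By Cauchy–Schwarz,
$$\int\varphi_n^2\,x^{-2}dx\ge c_{2m+1}^{-2}\qquad(n=2m,\ 2m+1).$$
Also $\int x^2\varphi_n^2dx=c_n^2+c_{n+1}^2$. On $S$ we have $x^2+a^2b^2/x^2\le a^2+b^2$. Integrating this against $\varphi_n^2$ gives the inequality defining $\Omega$.

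For the weight $e^{-2NV}$, Eq. (7) and the factor $e^{-NW}$ show that restriction to $\{a-\delta\le|x|\le b+\delta\}$ multiplies each $h_{N+k}(N)$ by $1+o(1)$. Apply the first part to these enlarged bands and let $\delta\to0$. ∎

The projections of $\Omega$ are $a\le\xi\le b$ and $0\le\eta\le b-a$. The limit points of $\operatorname{Var}\operatorname{Tr}H$ therefore lie in
$$[a^2,b^2]\ \text{ for odd }N,\qquad[0,(b-a)^2]\ \text{ for even }N.\tag{8}$$
Equation (2) corresponds to a single interior point of $\Omega$.

## III. POTENTIALS BUILT FROM NARROW WELLS

### A. Finite models

Convolve the uniform densities on $[-\alpha_k,\alpha_k]$, $k\ge1$, where $\alpha_k\propto1/(k\log^2(k+1))$ and $\sum\alpha_k=1$. This standard construction [15] gives a smooth log-concave probability density, positive exactly on $(-1,1)$. Its $k$th derivative is bounded by $(\alpha_1\cdots\alpha_{k+1})^{-1}$. A *bump* is a translated and rescaled copy $\beta$ of mass one. Each bump satisfies
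$$\sup_k\|\beta^{(k)}\|_\infty/k!^s<\infty\qquad\text{for every }s>1.\tag{9}$$

At the ends of $\Delta$ we use *edge bumps* instead. On $[1-\ell,1]$ take the probability density proportional to $\sqrt{1-y}\,\Xi(y)$, where $\Xi$ is the distribution function of a bump on $[1-\ell,1-\ell/2]$. It is log-concave. At $a^2$ use its mirror image.

A *finite model* is a probability measure on $\Delta$ of the form
$$\nu=\sum_{j=0}^rm_j\beta_j,\qquad m_j>0,$$
subject to the following conditions.

* The *block* $\beta_j$ is a sum of $J_j$ bumps. All bumps have disjoint supports, whose union is denoted by $G$.
* $\beta_0$ is a single bump, and $\beta_1,\beta_2$ are the two edge bumps.
* The numbers $1,m_1,\dots,m_r$ are linearly independent over $\mathbb Q$.

Near the two ends, the density of $\nu$ equals $w_-\sqrt{y-a^2}$ and $w_+\sqrt{1-y}$ for some constants $w_\pm>0$. Define $V$ by Eq. (5) with
$$W(y)=\frac{2\pi}{3}\Big[w_-(a^2-y)_+^{3/2}+w_+(y-1)_+^{3/2}\Big].$$

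The function $\int(y-s)^{-1}d\nu(s)+\pi w_+\sqrt{y-1}$ is bounded and has no jump near $y=1$. Hence $u_\nu+W$ is real-analytic there, and likewise at $a^2$. Elsewhere we use that convolution with $\log|y|$ preserves local Gevrey regularity. Thus $V$ belongs to every Gevrey class of order $s>1$: on each compact interval, $|V^{(k)}|\le A^{k+1}k!^s$ for some $A$.

### B. Adding eigenvalues

Write $u_j=u_{\beta_j}$. The following lemma is proved in Appendix A.

**Lemma 1.** *There is an absolute constant $C$ with this property. In any finite model, for all sufficiently large integers $n_0,\dots,n_r$, there is a real monic polynomial $T$ of degree $\sum J_jn_j$ such that*
$$|T(y)|\exp\Big\{-\sum n_ju_j(y)\Big\}\le C\qquad(y\in\mathbb R).$$
*The left side tends to $1$ at every $y\notin G$ as $\min n_j\to\infty$.*

In particular, $h_{N+k}(N)$ is bounded above for each finite model and fixed $k$. To see this, test it with $x^eT(x^2)$, choosing $n_j=Nm_j/2+O(1)$ so that the degree is $N+k$.

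Kronecker's theorem gives the following fact.

**(K)** Given real $\kappa_0,\dots,\kappa_r$ with $d=\sum J_j\kappa_j\in\mathbb Z$, there are arbitrarily large integers $M,n_j$ with $\sum J_jn_j=M+d$ and with each $n_j-Mm_j$ arbitrarily close to $\kappa_j$.

For such integers put $\kappa=\sum(n_j-Mm_j)\beta_j$. Using $P_n(x)T(x^2)$ as a test polynomial at size $N+2M$, we obtain
$$h_{n+2M+2d}(N+2M)\le C\,h_n(N)\int\varphi_n(x)^2\,e^{2u_\kappa(x^2)-2MW(x^2)}\,dx.\tag{10}$$
Here $P_n$ and $\varphi_n$ belong to size $N$.

### C. Overcharged wells

**Lemma 2.** *Let $G'\subset\Delta$ be a finite union of closed intervals containing both ends of $\Delta$. Let $I\subset\Delta\setminus G'$ be a closed interval, $\Gamma\subset\Delta\setminus(G'\cup I)$ a compact set, and $\delta>0$. There are disjoint closed intervals $I_1,\dots,I_J\subset I$ with the following property. If $\nu$ is a probability measure on $G'\cup\bigcup I_i$ with continuous potential, and*
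$$\tfrac12N\nu(I_i)\in[\tfrac58,\tfrac78]+\mathbb Z\qquad\text{for all }i,\tag{11}$$
*then $|f|^2\le\delta\|P\|^2$ on $\Gamma$ for every even or odd $P$ of degree at most $N$.*

The proof is in Appendix B. The intervals do not depend on the masses they will carry, so those masses can later be taken as small as we wish.

## IV. RECURRENCE COEFFICIENTS OF FINITE MODELS

### A. Freezing for most sizes

Let $L\ge2$. Call a finite model *$L$-thin* if each block $\beta_j$ is supported in an open interval $E_j$ of length $e^{-\ell_j}<1$, the bump $\beta_0$ fills the middle half of $E_0$, and
$$\ell_0=L,\qquad\sum_{j\ge1}\frac1{\ell_j}<\frac1{2L^2}.\tag{12}$$
Then $|G|\le1/L$. By scaling, $u_0\ge-L-C$ on $\mathbb R$.

**Proposition 1.** *Given an $L$-thin model and a nonempty open interval $O\subset\Delta\setminus G$, one can choose finitely many new blocks in $O$ with the following property. Give them any masses, taken from $m_0$, that produce a finite model. This model is $L$-thin, and*
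$$\operatorname{Var}\operatorname{Tr}H^2\le2e^{-L}$$
*for all $N$ outside a set of upper density at most $C/L$.*

*Proof.* Choose $B$ with $(3/4)^B\le1/L$. In $O$ choose $B$ disjoint intervals $E_j$, so short that Eq. (12) remains valid. Let $\Gamma$ be the complement in $\Delta$ of all old and new $E_j$.

Apply Lemma 2 to the middle half of each new interval, with $\delta=e^{-2L}$. For $G'$ take the old support together with the other new middle halves. Put a bump on each resulting $I_i$. This defines $B$ new blocks.

Let $\chi(N)=1$ if at least one new block satisfies Eq. (11), and $\chi(N)=0$ otherwise. Within a block all bumps have the same mass $m_j$. By Weyl's equidistribution theorem, $\chi$ has mean $1-(3/4)^B$.

Put $A_k(N)=\log h_{N+k}(N)$. These sequences are bounded, by Secs. II A and III B. Fix $k\in\{-2,-1\}$. We apply Eq. (10) three times.

*First application.* Use (K) with all $\kappa_j=0$. The functions $u_j-J_ju_0$ are bounded on $\mathbb R$, so we can choose $M=M'$ with $u_\kappa\le1$. This gives
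$$A_k(N+2M')\le A_k(N)+C_1.\tag{13}$$

*Second application.* Keep $M'$ and lower $n_0$ by one. Now $d=-1$ and $u_\kappa\le L+C$, so
$$A_k(N+2M')\le A_{k+2}(N)+2L+C_1.\tag{14}$$

*Third application.* Take $d=1$ and choose $M=M''$ so that, for each $j\ge1$, block $j$ has $\kappa$-mass between $L/\ell_j$ and $2L/\ell_j$. By Eq. (12), $\kappa$ is a probability measure giving $\beta_0$ mass at least $1-1/L$. Consequently:

* On every $E_j$ we have $u_\kappa\le-L+1+\log2$.
* For $y\ge0$ outside $\Delta\cup\bigcup E_j$, we have $2u_\kappa-2M''W\le-2L$ once $M''$ is large. Indeed, $W$ is bounded below there by a positive multiple of $1+y$.
* On $\Gamma$ we have $u_\kappa\le0$. If $\chi(N)=1$, Lemma 2 also gives $\varphi_{N+k}(x)^2\le e^{-2L}$ for $x^2\in\Gamma$.

Therefore
$$A_{k+2}(N+2M'')\le A_k(N)+C_1-2L\chi(N).\tag{15}$$
One constant $C_1$, independent of the model, serves in Eqs. (13)–(15).

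Define
$$Y(N)=A_{k+2}(N)-A_k(N+2M')+2L+C_1.$$
It is nonnegative by Eq. (14). A fixed shift changes the Cesàro averages of a bounded sequence by $o(1)$, so Eq. (15) implies
$$\limsup_{X\to\infty}\frac1X\sum_{N\le X}Y(N)\le2C_1+2L(3/4)^B\le2C_1+2.$$
Thus $Y(N)\le L$ outside a set of upper density at most $C/L$. For these $N$, Eq. (13) gives
$$A_{k+2}(N)-A_k(N)\le Y(N)-2L\le-L.$$
Using both values of $k$ in Eq. (4) completes the proof. ∎

### B. Prescribing the coefficients along a subsequence

Let $\sigma$ be a positive continuous even weight on $S$, with recurrence coefficients $c_k[\sigma]$ and $c_0[\sigma]=0$. Given $n_*$ and $\epsilon>0$, we seek even integers $N_0$ such that
$$\big|c_{N_0+k}(N_0+n)-c_k[\sigma]\big|<\epsilon\qquad(0\le k,n\le n_*).\tag{16}$$
By uniform approximation we may assume $\sigma(x)=e^{-2q(x^2)}$ with $q$ a polynomial.

Let $\omega$ be the arcsine law on $\Delta$, and $t_k$ the Chebyshev polynomials of $\Delta$. On $\Delta$ one has $u_\omega=\log\gamma$ and $u_{t_k\omega}=-t_k/k$ for $k\ge1$. After multiplying $\sigma$ by a constant, we therefore have $q=u_{\lambda_\sigma}$ on $\Delta$ for a non-atomic signed measure $\lambda_\sigma$ of total mass zero. Write $D$ for the uniform distance between distribution functions.

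**Proposition 2.** *There is $\delta>0$, depending on $a,\sigma,n_*,\epsilon$, with the following property. Suppose a finite model satisfies*
$$|G|<\delta,\qquad D(\nu,\omega)<\delta,\qquad D(\lambda,\lambda_\sigma)<\delta$$
*for some $\lambda=\sum\lambda_j\beta_j$ of total mass zero. Then Eq. (16) holds for infinitely many even $N_0$.*

*Proof.* Constants here may depend on $\sigma$ and $n_*$. For $0\le n\le n_*$ define, on $\Delta$,
$$w=e^{-2u_\lambda-nu_\nu},\qquad w_*=\gamma^{-n}e^{-2q}.$$
Integration by parts shows that $\log(w/w_*)$ is the Hilbert transform of a function supported in $\Delta$ and bounded by $C\delta$. By Zygmund's exponential integrability theorem [16], $w^{\pm1}\to w_*^{\pm1}$ in every $L^p(\Delta)$, $p<\infty$, as $\delta\to0$. This convergence is uniform over the models under consideration.

Use (K) to choose $M\to\infty$ with $n_j-Mm_j\to-\lambda_j$ and $\sum J_jn_j=M$. For $N=2M+n$,
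$$e^{-Nu_\nu}=(1+o(1))\,w\,e^{-2\sum n_ju_j}\qquad\text{uniformly on }\Delta.$$
Let $x^ep_*(x^2)$ be the monic orthogonal polynomial of degree $k\ge0$ for the weight $w_*(x^2)$ on $S$, and let $h_k^*$ be its squared norm.

*Upper bound.* Test $h_{2M+k}(N)$ with $x^ep_*(x^2)T(x^2)$. The integral off $S$ tends to zero because of $e^{-NW}$. Lemma 1 and dominated convergence give
$$\limsup_M h_{2M+k}(N)\le\int_\Delta(1+C\mathbf 1_G)\,p_*^2\,w\,y^{e-1/2}dy.$$
The right side tends to $h_k^*$ as $\delta\to0$.

*Lower bound.* Write $P_{2M+k}(x)=x^ep(x^2)$ with $k=2d+e\ge-1$, and put
$$\psi(y)=p(y)\exp\Big\{-\sum n_j\int\log(y-s)\,\beta_j(s)\,ds\Big\}.$$
Every bump carries an integer charge. Hence $\psi$ is single-valued and analytic off $G$, and real on $\mathbb R\setminus G$. It is bounded near $G$, and $\psi\sim y^d$ at infinity. Cauchy's formula gives
$$\psi(y)=\Pi(y)+\frac1\pi\int_G\frac{\operatorname{Im}\psi(s+i0)}{s-y}\,ds,\tag{17}$$
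where $\Pi$ is monic of degree $d$, or zero if $d=-1$.

Put $\mathcal I=\int_\Delta|\psi|^2w\,y^{e-1/2}dy$, so that $h_{2M+k}(N)\ge(1-o(1))\mathcal I$. By Hölder's inequality,
$$\|\psi\|_{L^{3/2}(G)}\le C\mathcal I^{1/2}\Big(\int_Gw^{-3}\Big)^{1/6}\le C\delta^{1/12}\mathcal I^{1/2}.$$

If $k=-1$, the coefficient of $1/y$ in Eq. (17) equals one. This forces $\mathcal I\ge C^{-1}\delta^{-1/6}$.

If $k\ge0$, the boundedness of the Hilbert transform on $L^{3/2}$ gives $\|\psi-\Pi\|_{L^{3/2}(\Delta)}\le C\delta^{1/12}\mathcal I^{1/2}$. Orthogonality and Cauchy–Schwarz then yield
$$h_k^*=\int_\Delta\Pi\,p_*w_*\,y^{e-1/2}dy\le\mathcal I^{1/2}\left[\Big(\int_\Delta p_*^2\frac{w_*^2}{w}\,y^{e-1/2}dy\Big)^{1/2}+C\delta^{1/12}\right].$$
The bracket tends to $(h_k^*)^{1/2}$ as $\delta\to0$.

Thus, for small $\delta$ and then large $M$, the norms $h_{2M+k}(N)$, $0\le k\le n_*$, are arbitrarily close to $h_k^*$, while $h_{2M-1}(N)$ is arbitrarily large. Taking ratios gives Eq. (16) with $N_0=2M$. ∎

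## V. EIGENVALUE CORRELATIONS FOR THE LIMITING POTENTIAL

### A. Global correlations

**Theorem 2.** *Fix $0<a<b$, $\epsilon>0$, an integer $n_*\ge1$, and finitely many positive continuous even weights $\sigma$ on $S$. There is a two-band potential in every Gevrey class of order $s>1$, with Dyson density smooth inside the bands and vanishing exactly like a square root at their ends, such that:*

*(i) On a set of sizes $N$ of upper density at least $1-\epsilon$, one has $\operatorname{Var}\operatorname{Tr}H^2<\epsilon$. For the even sizes in this set, every Lipschitz function $F$ satisfies*
$$\operatorname{Var}\operatorname{Tr}F(H)\le\epsilon\operatorname{Lip}(F)^2.$$

*(ii) For each of the given weights, Eq. (16) holds for infinitely many even $N_0$.*

*The Dyson density vanishes on a nowhere dense set of positive measure.*

*Proof.* Take $\delta<|\Delta|$ as in Proposition 2, valid for all the given weights. Choose $L$ with
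$$1/L<\delta,\qquad C/L<\epsilon,\qquad 2e^{-L}<\epsilon a^2/4,$$
where $C$ comes from Proposition 1.

Partition $\Delta$ into intervals on which $\omega$ and each $|\lambda_\sigma|$ have mass less than $\delta/4$. Put one bump in each interval, with edge bumps in the two extreme ones. Increasing $L$ if necessary, make the bumps so narrow that the model is $L$-thin. Choose admissible masses close to the $\omega$-masses of the intervals, so that $D(\nu,\omega)<\delta/2$. Taking $\lambda_j$ to be the $\lambda_\sigma$-mass of the corresponding interval gives $D(\lambda,\lambda_\sigma)<\delta$. Let $m_*$ be the initial value of $m_0$.

Enumerate the open subintervals of $\Delta$ with rational ends as $O_1,O_2,\dots$. At stage $i$, apply Proposition 1 with $O\subset O_i\setminus G$. If $O_i\subset G$, use any interval in $\Delta\setminus G$. Choose the new masses to preserve rational independence and to be so small that:

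1. The total transferred mass is less than $2^{-i-1}\min(\delta,m_*)$.
2. The $k$th derivative of the added density is bounded by $2^{-i}k!^{1+1/i}$ for every $k$.
3. The potential changes uniformly by less than $2^{-i}\min(1,\epsilon_1,\dots,\epsilon_{i-1})$, with the tolerances $\epsilon_j$ defined below.

Condition 2 can be met by Eq. (9). Condition 3 can be met because $W$ is unchanged and the functions $u_j-J_ju_0$ are bounded.

Both propositions apply to the new model. Hence there is $X_i\ge i$ such that
$$\operatorname{Var}\operatorname{Tr}H^2<\epsilon a^2/4\tag{18}$$
for at least $(1-\epsilon)X_i$ sizes $N\le X_i$. For each $\sigma$ there is also an even $N_0\ge i$ satisfying Eq. (16). A uniform change of $V$ by $t$ changes $\log h_n(N)$ by at most $2Nt$. We can therefore choose $\epsilon_i>0$ so that these finitely many strict inequalities survive every uniform change of size at most $\epsilon_i$.

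The models converge to a probability measure with support $\Delta$. The limiting $V$ has the form (5), so it is a two-band potential. Condition 2 gives the stated regularity. The density is positive on a dense open subset of $\Delta$ of measure at most $1/L$, and zero elsewhere.

By condition 3, all the selected inequalities hold in the limit. This proves (ii) and the first assertion of (i). For large even $N$, Theorem 1 gives $c_{N-1}\ge a/2$. Equations (4) and (18) then give $c_N^2<\epsilon$, which proves the second assertion. ∎

### B. Sharpness of the odd/even bounds

**Corollary.** *For every $\epsilon>0$ there is a potential with the regularity of Theorem 2 for which the limit points of $(c_N,c_{N+1})$ along odd $N$, and those of $(c_{N-1},c_N)$ along even $N$, are each $\epsilon$-dense in $\Omega$.*

*Proof.* For an even probability measure on $S$, $c_1^2$ is the mean of $x^2$ and $c_1^2c_2^2$ is its variance. Given the mean $\xi^2$, this variance takes every value in $[0,(\xi^2-a^2)(b^2-\xi^2)]$. Thus $(c_1,c_2)$ ranges over exactly $\Omega$. Positive continuous weights are weakly dense among these measures. Choose finitely many of them that give an $\epsilon/2$-net in $\Omega$, and apply Theorem 2(ii) with $n_*=2$ and tolerance $\epsilon/4$. ∎

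Hence neither $\Omega$ nor the intervals (8) can be reduced, even for Gevrey potentials.

Reference [1, Appendix C] argues, within the period-two regime, that coefficients of even index lie below their neighbours. The region $\Omega$ contains a point with $\eta>\xi$ exactly when
$$2\sqrt2\,ab=\min_{\xi>0}\Big(2\xi^2+\frac{a^2b^2}{\xi^2}\Big)<a^2+b^2.$$
So the limiting inequality $\eta\le\xi$ holds for every two-band potential **if and only if $b/a\le1+\sqrt2$**. Similarly, by Eq. (8), the upper limit of $\operatorname{Var}\operatorname{Tr}H$ along even sizes can exceed its lower limit along odd sizes **if and only if $b>2a$**.

### C. Local correlations

Levin and Lubinsky [17] prove the sine-kernel limit for a continuous confining potential at any interior point of the support near which $V'$ is continuous and the Dyson density is continuous and positive. For the potential of Theorem 2, such points form a dense open subset of $S$ of full $\mu$-measure. The sine law thus holds at $\mu$-almost every energy along the whole sequence of sizes, although Eq. (3) fails.

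## VI. SMALL ZERO SETS

In Theorem 2 the zero set of the density fills most of the bands in measure. To violate Eq. (2), any positive measure is enough.

**Theorem 3.** *Let $Z\subset\{a<|x|<b\}$ be symmetric, compact, nowhere dense, without isolated points, and of positive measure. There is a two-band potential with the regularity of Theorem 2 whose Dyson density vanishes inside the bands exactly on $Z$, and for which Eq. (2) fails for some $k$.*

*Proof.* Let $Z'=\{x^2:x\in Z\}$. The components of $\Delta\setminus Z'$ have disjoint closures. Fill each with one bump, using edge bumps in the two extreme components. Start with those two and one further bump $\beta_0$, and add the others one at a time.

At stage $i$, Lemma 1 and (K), with all $\kappa_j=0$, give $M_i\ge i$ and integers $n_j$ such that
$$h_{2M_i}(2M_i)<C,\qquad\sum_j|M_im_j-n_j|<1/i.\tag{19}$$
As in Sec. V A, take the later masses so small that the limiting potential has the required regularity and satisfies Eq. (19) for every $i$, with $n_j=0$ for the later bumps.

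Suppose Eq. (2) holds for all $k$. At size $N=2M_i$, write $P_{2m}(x)=p_m(x^2)$, and let $f_i,\tilde f_i$ be the functions (6) for $P_N,P_{N-2}$. Since $h_N/h_{N-2}\to\gamma^2$, both norms are bounded.

By Eq. (7), along a subsequence $f_i\sqrt{1-\zeta^2}$ and $\tilde f_i\sqrt{1-\zeta^2}$ converge weakly in $H^2$. Write the limits as $f\sqrt{1-\zeta^2}$ and $\tilde f\sqrt{1-\zeta^2}$. We have $f=1$ at $\zeta=0$.

For $y\in Z'$, the arguments of $f_i(y+i0)$ and $\tilde f_i(y+i0)$ equal $-\pi M_i\nu([y,1])$ modulo $\pi$. By Eq. (19), they are within $\pi/i$ of a multiple of $\pi$. Hence the boundary values of $f$ and $\tilde f$ are real almost everywhere on $Z'$.

On the other hand,
$$p_{m+1}=(y-c_{2m}^2-c_{2m+1}^2)\,p_m-c_{2m}^2c_{2m-1}^2\,p_{m-1}.$$
For $m=M_i+O(1)$, Eq. (2) makes the two coefficients tend to $(1+a^2)/2$ and $\gamma^2$. The continued fraction for $p_{M_i-1}/p_{M_i}$ therefore converges to $\zeta/\gamma$ for non-real $y$. Thus $\tilde f=\zeta f/\gamma$.

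Since $\zeta$ is not real on $Z'$, this forces $f=0$ almost everywhere there. A nonzero $H^2$ function cannot vanish on a boundary set of positive measure, so we have a contradiction. ∎

## VII. CONCLUDING REMARKS

Together with Ref. [4], Theorem 2 locates the limit of the two-band law on the Gevrey scale. The law holds for all two-band potentials of order $s=1$, which are the analytic ones, and it has counterexamples of every order $s>1$. For a pair of neighbouring recurrence coefficients, the gap and the symmetry alone impose precisely the constraint of Theorem 1.

Our densities vanish on sets of positive measure, so the examples do not conflict with Ref. [1] or with the results for nondegenerate densities. Theorem 2(i) concerns upper density. We do not know whether it can be strengthened to lower density, or whether one smooth potential can keep the correlator away from that of Ref. [1] for every large $N$.

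## Appendix A: Discretization of a log-concave density

We prove Lemma 1 by placing zeros at the centres of mass of cells of equal charge, a method taken from Totik [11]. Log-concavity supplies the absolute constant.

Let $\beta$ be a bump or an edge bump. Divide its support into consecutive intervals $Q_1,\dots,Q_n$ of mass $1/n$. Let $X_k$ have density $n\beta\mathbf 1_{Q_k}$ and mean $z_k$. For $T_n(y)=\prod(y-z_k)$,
$$\log|T_n(y)|-nu_\beta(y)=\sum_k r_k(y),\qquad r_k(y)=\log|y-z_k|-\mathbb E\log|y-X_k|.$$
For real $y\notin Q_k$, Taylor's formula gives
$$0\le r_k(y)\le\frac{|Q_k|^2}{2\operatorname{dist}(y,Q_k)^2}.\tag{A1}$$

We also have $r_k(y)\le C$ for every real $y$. Indeed, a log-concave density with standard deviation $v$ is bounded by $1/v$ [18]. Let $v$ be the standard deviation of $X_k$ and put $\rho=|y-z_k|/v$. For $0<t\le1/2$, this bound and Chebyshev's inequality give
$$\mathbb P\big(|y-X_k|<t|y-z_k|\big)\le\min(2\rho t,\,4/\rho^2)\le3t^{2/3}.$$
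Integration against $dt/t$ proves the claim.

Let $F$ be the distribution function of $\beta$. The function $g=\beta\circ F^{-1}$ is positive and concave on $(0,1)$, because $g'=(\log\beta)'\circ F^{-1}$. Hence $g(t')\le2g(t)$ whenever $|t'-t|\le\min(t,1-t)$. Since $|Q_k|=\int_{(k-1)/n}^{k/n}dt/g(t)$,
$$|Q_i|\ge\tfrac12|Q_k|\qquad\text{if }|i-k|\le d_k:=\min(k-1,n-k).$$

Let $Q_{k_0}$ be a cell nearest to $y$. For $k\notin\{1,n,k_0-1,k_0,k_0+1\}$ it follows that
$$\operatorname{dist}(y,Q_k)\ge\tfrac12|Q_k|\min(d_k,\,|k-k_0|-1).$$
By Eq. (A1), the corresponding terms $r_k$ sum to at most an absolute constant. There are at most five other terms, each at most $C$.

Equation (A1) also shows that $\sum r_k\to0$ uniformly outside any neighbourhood of the support, since $\max|Q_k|\to0$.

Now multiply the polynomials $T_{n_j}$ over all bumps of a finite model. Their supports have disjoint neighbourhoods. At each point, all bumps but at most one therefore contribute a total error $o(1)$, uniformly. This proves Lemma 1. ∎

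## Appendix B: Proof of the overcharging estimate

Normalize $\|P\|=1$. Since $\deg P\le N$, Eq. (7) gives $|f(y)|^2\le C_K/|\operatorname{Im}y|$ on each compact set $K$ that avoids the ends of $\Delta$. The function $\log|f|$ is subharmonic off $G'\cup\bigcup I_i$. Average it over the circle about $y$ whose radius is half the distance to that set. This gives
$$|f(y)|^2\le\frac{C_K}{\operatorname{dist}(y,\,G'\cup\bigcup I_i)}\qquad(y\in K)\tag{B1}$$
for each compact $K\subset\mathbb C\setminus G'$. The constant does not depend on $N$, $\nu$, $J$ or the intervals $I_i$.

Choose a bounded, connected, smoothly bounded domain $\mathcal D\supset\Gamma\cup I$ whose closure avoids $G'$. By Eq. (B1), $\log|f|\le C_{\mathcal D}$ on $\partial\mathcal D$. The Green function $\mathcal G$ of $\mathcal D$ is at least some $g_0>0$ on $\Gamma\times I$. Fix $J$ with
$$\exp(2C_{\mathcal D}-g_0J/4)<\delta.$$
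Fix distinct points $y_1,\dots,y_J$ in the interior of $I$, and let $I_i$ be centred at $y_i$ with length $\ell$. We claim that Lemma 2 holds when $\ell$ is small enough.

Otherwise there is a sequence of counterexamples with $\ell\to0$. By Eq. (11), the numbers
$$\tau_i=\big\lceil N\nu(I_i)/2\big\rceil-N\nu(I_i)/2$$
lie in $[1/8,3/8]$, and we may assume that they converge.

On going around $I_i$, the function $f$ is multiplied by $e^{2\pi\mathrm i\tau_i}$. Thus
$$\hat f(y)=f(y)\prod_i(y-y_i)^{-\tau_i}$$
is single-valued around each $I_i$. By Eq. (B1) and Montel's theorem, a subsequence of the moduli $|\hat f|$ converges locally uniformly off $G'\cup\{y_1,\dots,y_J\}$. The limit is locally the modulus of an analytic function $\hat f_*$, single-valued in a punctured disc about each $y_i$. In that disc, Eq. (B1) gives
$$\hat f_*(y)=O\big(|y-y_i|^{-1/2-\tau_i}\big).$$
Since $1/2+\tau_i\le7/8<1$, the singularity is removable.

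Let $|f_*|=|\hat f_*|\prod|y-y_i|^{\tau_i}$ be the limit of $|f|$. The function
$$\log|f_*(y)|+\sum_i\tau_i\,\mathcal G(y,y_i)$$
is then subharmonic throughout $\mathcal D$, or identically $-\infty$, and is at most $C_{\mathcal D}$ on the boundary. By the maximum principle,
$$|f_*|^2\le\exp(2C_{\mathcal D}-g_0J/4)<\delta\qquad\text{on }\Gamma.$$
The convergence is uniform on $\Gamma$, so this contradicts the choice of the sequence. ∎
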